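# A SHORT PROOF OF NUCLEAR-NORM GENERALIZATION BOUNDS FOR MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalization analysis of Muon by Anonymous (2026) rests on a uniform convergence theorem for gradients over $d_1\times d_2$ matrices of rank at most $r$. The theorem bounds the deviation in nuclear norm in terms of $r(d_1+d_2)$ and the empirical second moment of the gradients. Its proof uses chaining, local Rademacher complexities and Bousquet's form of Talagrand's inequality. We give a self-contained proof consisting of one elementary exponential inequality and one union bound. The population second moment never appears. The resulting bound has explicit constants and depends only logarithmically on the smoothness parameter. The same exponential inequality controls the momentum noise of Muon, so it also gives the $\widetilde O(\sqrt{r(d_1+d_2)/n})$ excess risk bound.

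## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. Its convergence theory bounds the nuclear norm of the empirical gradient. To transfer such a bound to unseen data, one must compare the empirical and population gradients at a matrix that depends on the sample.

Anonymous (2026), cited below as GAM, makes this comparison uniformly over matrices of bounded rank and operator norm. This is their main result (GAM, Theorem 1), and they deduce from it an excess risk bound for Muon (GAM, Theorem 6). Their proof first bounds the deviation by the *population* second moment of the gradients, using the inequality of Bousquet (2002). It then replaces this moment by the *empirical* one, using Dudley's entropy integral and a local Rademacher theorem. This raises a question:

*Can the deviation be compared with the empirical second moment directly, by elementary means?*

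We show that it can. Our contributions are the following.

• **One exponential inequality.** For adapted random matrices with $\|X_i\|_*\le 1/2$, we prove

$$\mathbb E\exp\Big(\Big\|\sum_i\big(X_i-\mathbb E_{i-1}X_i\big)\Big\|_*-\frac32\sum_i\|X_i\|_*^2\Big)\le e^{\min\{d_1,d_2\}/2}.\tag{1.1}$$

The proof completes a square and applies $\log(1+u)\ge u-u^2$.

• **Uniform convergence by one union bound.** Applying (1.1) on a net proves the main theorem of GAM in a slightly stronger form. The complete proof is Appendix A, and Markov's inequality is the only tail bound it invokes.

• **Excess risk from the same inequality.** Applied to column vectors, (1.1) also bounds the momentum noise, and the excess risk bound follows.

The printed statements in GAM need some corrections. Remarks 1 and 3 list them, and Appendix C gives counterexamples.

## 2 RELATED WORK

**Uniform Convergence of Gradients.** Mei et al. (2018) obtained uniform bounds by covering the parameter space, and Foster et al. (2018) used vector-valued Rademacher complexities. Lei (2026) introduced the empirical second moment into Euclidean bounds. GAM, the work closest to ours, extended that argument to low-rank matrices and the nuclear norm. We keep their method of covering a matrix through its factors, an idea found in Candès & Plan (2011). For scalar losses, Maurer & Pontil (2009) combined empirical Bernstein bounds with covering numbers.

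**Concentration via Online Learning.** The idea of deriving martingale tail bounds from deterministic regret inequalities is taken from Rakhlin & Sridharan (2017). Their Theorem 1 involves both empirical and conditional second moments, unless the increments are conditionally symmetric. Cutkosky (2019) used optimistic regret bounds to obtain an empirical Bernstein inequality in Hilbert spaces, up to logarithmic factors. Martinez-Taboada & Ramdas (2024) proved a sharp one in 2-smooth Banach spaces. The nuclear norm is not smooth, and passing through the Frobenius norm would multiply these last two bounds by $\sqrt{\min\{d_1,d_2\}}$.

The ingredients of (1.1) are known. Its deterministic step is the one-step analysis of optimistic follow-the-regularized-leader (Rakhlin & Sridharan, 2013), with the conditional mean supplying the hint. Its scalar step is the inequality behind the Prod algorithm (Cesa-Bianchi et al., 2007). Its potential is the Moreau envelope of the nuclear norm; see Jiang et al. (2026) for smoothing of this norm in online learning. Our contribution is to combine them so that a single estimate replaces both stages of the proof in GAM.

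**Convergence of Muon.** We use the usual descent and momentum decomposition (Cutkosky & Mehta, 2020; Li & Hong, 2025; Shen et al., 2026), as does GAM. Yu et al. (2026) developed matrix martingale inequalities for Muon under heavy-tailed noise.

## 3 PROBLEM FORMULATION

**Notations.** We write $\|\cdot\|_\sigma\le\|\cdot\|_{\rm F}\le\|\cdot\|_*$ for the operator, Frobenius and nuclear norms on $\mathbb R^{d_1\times d_2}$. Set $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $q=\min\{d_1,d_2\}$. Recall that $\|A\|_*=\max_{\|V\|_\sigma\le1}\langle V,A\rangle\le\sqrt q\|A\|_{\rm F}$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ hides logarithmic factors. Let

$$\mathcal B_{R,r}=\{W:\|W\|_\sigma\le R,\ \operatorname{rank}(W)\le r\}.$$

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let $f(W;z)\ge0$ be a loss that is differentiable in $W$ and integrable in $z$. The population and empirical risks are $F(W)=\mathbb E_zf(W;z)$ and $F_S(W)=\frac1n\sum_if(W;z_i)$. Define

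$$\operatorname{gap}(W)=\|\nabla F_S(W)-\nabla F(W)\|_*,\qquad \mathcal L_{*,S}(W)=\frac1n\sum_{i=1}^n\|\nabla f(W;z_i)\|_*^2 .$$

The complexity parameter of GAM is

$$\Gamma_{n,\delta}=\log(4/\delta)+r(d_1+d_2)\log(3n)+\log\log(en).$$

**Algorithm 1 (Muon).** Start from $W_0$. For $t=0,\dots,T-1$, let $G_t$ be the average gradient at $W_t$ over a uniformly sampled batch of $B$ training examples. Put $M_0=G_0$ and $M_t=\beta M_{t-1}+(1-\beta)G_t$ for $t\ge1$. Update $W_{t+1}=W_t-\eta O_t$, where $O_t$ is the polar factor of $M_t$. Thus $\|O_t\|_\sigma\le1$ and $\langle O_t,M_t\rangle=\|M_t\|_*$.

**Assumption 1 (Smoothness).** There are $L_*,b_*>0$ such that, for all $W,W',z$,

$$\|\nabla f(W;z)-\nabla f(W';z)\|_*\le L_*\|W-W'\|_\sigma,\qquad\|\nabla f(0;z)\|_*\le b_*.$$

It follows that $\|\nabla f(W;z)\|_*\le L_*\|W\|_\sigma+b_*$. Dominated convergence then gives $\nabla F=\mathbb E_z\nabla f(\cdot\,;z)$. The next assumption is needed only for Theorems 3 and 4.

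**Assumption 2 (Stochastic gradients).** There are $G_F>0$ and $\sigma\ge0$, which may depend on $S$ but not on the batches, such that for all $t$ and $i$,

$$\|\nabla f(W_t;z_i)\|_{\rm F}\le G_F,\qquad\frac1n\sum_{j=1}^n\|\nabla f(W_t;z_j)-\nabla F_S(W_t)\|_{\rm F}^2\le\sigma^2.$$

## 4 MAIN RESULTS

Section 4.1 states the main theorem, and Section 4.2 applies it to Muon.

### 4.1 Uniform Convergence of Gradients

The following theorem is proved in Appendix A.

**Theorem 1 (Uniform generalization gap).** *Let Assumption 1 hold. Fix $R>0$, $r\ge1$ and $\delta\in(0,1)$. Let $G>0$ be any upper bound on $G_*:=\sup_z\sup_{W\in\mathcal B_{R,r}}\|\nabla f(W;z)\|_*$, and put*

$$\Gamma=q+\log\frac n\delta+r(d_1+d_2)\log\Big(1+\frac{4nL_*R}{G}\Big).$$

*With probability at least $1-\delta$, every $W\in\mathcal B_{R,r}$ satisfies*

$$\|\nabla F_S(W)-\nabla F(W)\|_*\le\frac{7G\,\Gamma}{n}+3\sqrt{\frac{\mathcal L_{*,S}(W)\,\Gamma}{n}}.\tag{4.1}$$

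*Moreover, if $L_*R\le G$, then $\Gamma\le3\Gamma_{n,\delta}$.*

**Remark 1 (Comparison of statements).** Theorem 1 of GAM is (4.1) with $G_*$, $\Gamma_{n,\delta}$ and unspecified constants. The last step of its proof uses $L_*R\le G_*$, and it is applied with $L_*R+b_*$ in place of $G_*$. Our theorem contains both versions, by taking $G=G_*$ or $G=L_*R+b_*$. It also gives the bound with $G_*$ and $\Gamma_{n,\delta}$ under the weaker condition $L_*R\le n^{O(1)}G_*$. The printed statement has no condition on $L_*R$, and Example 1 shows that one is necessary.

**Remark 2 (Comparison of proofs).** The original proof has three probabilistic tasks: bounding the expected norm of a sum, concentrating the norm around that expectation, and comparing the two second moments. One could shorten it by quoting a Bernstein inequality in Banach spaces and a lower-tail bound at each point of a net, but all three tasks would remain. Inequality (1.1) does their work in one induction. The dimension enters only through the additive error in the potential, and the term subtracted at each step is already the observed squared norm.

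### 4.2 Generalization Analysis of Muon

The ranks of the iterates depend on the sample, and the stepsize may too. We therefore first make Theorem 1 uniform in $r$ and $R$. The proofs for this section are in Appendix B.

**Corollary 2 (Data-dependent rank and radius).** *Let Assumption 1 hold, and put $\Gamma^+=\Gamma_{n,\delta}+\log\log(e+L_*R/b_*)$. With probability at least $1-\delta$, for all $R>0$, $1\le r\le q$ and $W\in\mathcal B_{R,r}$,*

$$\operatorname{gap}(W)\lesssim\frac{(L_*R+b_*)\Gamma^+}{n}+\sqrt{\frac{\mathcal L_{*,S}(W)\Gamma^+}{n}}.$$

*For a radius fixed in advance, $\Gamma^+$ can be replaced by $\Gamma_{n,\delta}$.*

We tune Muon as in GAM. Suppose $\Delta_S:=F_S(W_0)-\inf F_S>0$, and set

$$\Gamma_\delta=\Big(\frac\sigma{\sqrt B}+\frac{G_F}3\Big)\log\frac2\delta,\qquad 1-\beta=\min\Big\{\frac{\sqrt{L_*\Delta_S}}{\Gamma_\delta\sqrt{qT}},1\Big\},\qquad\eta=\sqrt{\frac{(1-\beta)\Delta_S}{TL_*}}.\tag{4.2}$$

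**Theorem 3 (Optimization error).** *Let Assumptions 1 and 2 hold, and use the parameters (4.2). Conditionally on $S$, with probability at least $1-\delta/2$,*

$$\frac1T\sum_{t<T}\|\nabla F_S(W_t)\|_*\lesssim\varepsilon_T:=\Big(\frac{qL_*\Delta_S\Gamma_\delta^2}{T}\Big)^{1/4}+\frac{q\Gamma_\delta^2}{\sqrt{L_*\Delta_ST}}.$$

To state the excess risk bound, let

$$\sigma_*^2=\max_{t<T}\frac1n\sum_{i=1}^n\|\nabla f(W_t;z_i)-\nabla F_S(W_t)\|_*^2.$$

**Theorem 4 (Excess risk).** *In the setting of Theorem 3, define $\Gamma^+$ with $R=\|W_0\|_\sigma+T\eta$ and $r=\max\{1,\max_t\operatorname{rank}(W_t)\}$. With probability at least $1-\delta$,*

$$\begin{aligned}\frac1T\sum_{t<T}\|\nabla F(W_t)\|_*\lesssim{}&\Big(1+\sqrt{\frac{\Gamma^+}n}\Big)\varepsilon_T+\Big(L_*\|W_0\|_\sigma+\Big(\frac{L_*^3\Delta_S^3T}{q\Gamma_\delta^2}\Big)^{1/4}+b_*\Big)\frac{\Gamma^+}n\\&+\min\Big\{\sigma_*,\sqrt{L_*F_S(W_0)}\Big\}\sqrt{\frac{\Gamma^+}n}.\end{aligned}\tag{4.3}$$

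If the ranks are known to be at most $r$, the choice $T\asymp q\Gamma_\delta^2n^2/(\Gamma_{n,\delta}^2L_*\Delta_S)$ makes the leading term in $n$ of order $\widetilde O(\sqrt{r(d_1+d_2)/n})$.

**Remark 3 (Comparison).** Theorem 4 differs from the printed Theorem 6 of GAM in three places.

1. That theorem has the Frobenius parameter $\sigma$ in its last term, whereas its proof uses the variance in nuclear norm. The version with $\sigma$ is false in general (Example 2). It does hold for per-example gradients of rank one, as in both network models of GAM. Indeed, for such gradients $g_i$ with average $\bar g$,
$$\frac1n\sum_i\|g_i-\bar g\|_*^2\le\frac1{n^2}\sum_{i,j}\|g_i-g_j\|_*^2\le\frac2{n^2}\sum_{i,j}\|g_i-g_j\|_{\rm F}^2\le4\sigma^2 .$$
The alternative factor $\sqrt{L_*F_S(W_0)}$ in (4.3) preserves the rate for all losses covered by our assumptions.

2. That theorem prints $\sqrt q$ in the second term of $\varepsilon_T$, whereas Corollary 5 of GAM has $q$. The factor cannot be reduced to $\sqrt q$ (Example 3).

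3. The iterated logarithm in $\Gamma^+$ accounts for the dependence of $\eta$ on $S$, which GAM does not treat. We have $\Gamma^+\lesssim\Gamma_{n,\delta}$ whenever $L_*R\le2^nb_*$.

## 5 CONCLUSION AND FUTURE WORK

An exponential inequality and a net suffice for data-dependent uniform convergence of gradients in nuclear norm. The same inequality gives the optimization estimate needed for the excess risk of Muon. We have not revisited the finer variance dependence in Theorem 4 of GAM or the dimension-independent bounds in their Section 4.3. It would be interesting to find equally short proofs of the latter.

## A PROOF OF UNIFORM CONVERGENCE OF GRADIENTS

Section A.1 proves the exponential inequality and constructs a net. Section A.2 combines them.

### A.1 Two Lemmas

**Lemma 5 (Exponential inequality in nuclear norm).** *Let $X_1,\dots,X_n\in\mathbb R^{d_1\times d_2}$ be adapted to a filtration $(\mathcal F_i)$, with $\|X_i\|_*\le1/2$. Put $\mu_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$. Then*

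$$\mathbb E\exp\Big(\Big\|\sum_{i=1}^n(X_i-\mu_i)\Big\|_*-\frac32\sum_{i=1}^n\|X_i\|_*^2\Big)\le e^{q/2}.$$

*Proof.* Define

$$\Phi(A)=\max_{\|V\|_\sigma\le1}\Big\{\langle V,A\rangle-\tfrac12\|V\|_{\rm F}^2\Big\}.$$

Then $\Phi(0)=0$. Also $\Phi(A)\ge\|A\|_*-q/2$, since $\|V\|_{\rm F}^2\le q$ whenever $\|V\|_\sigma\le1$.

Fix $A$, and let $X$ be a random matrix with mean $\mu$ and $\|X\|_*\le1/2$. Let $U$ be the maximizer defining $\Phi(A-\mu)$, which is not random. For $\|V\|_\sigma\le1$, the first-order condition $\langle V-U,A-\mu-U\rangle\le0$ expands to the first inequality below:

$$\begin{aligned}\langle V,A-\mu\rangle-\tfrac12\|V\|_{\rm F}^2&\le\langle U,A-\mu\rangle-\tfrac12\|U\|_{\rm F}^2-\tfrac12\|V-U\|_{\rm F}^2\\&\le\Phi(A)-\langle U,\mu\rangle-\tfrac12\|V-U\|_{\rm F}^2 .\end{aligned}$$

Add $\langle V,X\rangle\le\langle U,X\rangle+\frac12\|V-U\|_{\rm F}^2+\frac12\|X\|_{\rm F}^2$ and maximize over $V$. With $u=\langle U,X\rangle$, we obtain

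$$\Phi(A+X-\mu)\le\Phi(A)+u-\mathbb Eu+\tfrac12\|X\|_*^2 .$$

Here $|u|\le\|X\|_*\le1/2$. On this range $e^{u-u^2}\le1+u$, because $\log(1+u)-u+u^2$ vanishes at zero and has derivative $u(1+2u)/(1+u)$. Therefore

$$\mathbb E\,e^{\Phi(A+X-\mu)-\frac32\|X\|_*^2}\le e^{\Phi(A)-\mathbb Eu}\,\mathbb E\,e^{u-u^2}\le e^{\Phi(A)-\mathbb Eu}(1+\mathbb Eu)\le e^{\Phi(A)}.$$

Apply this conditionally on $\mathcal F_{i-1}$, with $X=X_i$ and $A=\sum_{j<i}(X_j-\mu_j)$. Induction gives

$$\mathbb E\exp\Big(\Phi\Big(\sum_i(X_i-\mu_i)\Big)-\frac32\sum_i\|X_i\|_*^2\Big)\le1,$$

and the lower bound on $\Phi$ completes the proof. □

**Lemma 6 (Net).** *For every $\epsilon>0$, the set $\mathcal B_{R,r}$ contains an $\epsilon$-net in operator norm with at most $(1+4R/\epsilon)^{r(d_1+d_2)}$ points.*

*Proof.* Equip $\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}$ with the norm $\max\{\|P\|_\sigma,\|Q\|_\sigma\}$. By the singular value decomposition, $(P,Q)\mapsto RPQ^\top$ maps the unit ball onto $\mathcal B_{R,r}$. This map is $2R$-Lipschitz on that ball.

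A maximal $s$-separated subset of the unit ball is an $s$-net. It has at most $(1+2/s)^{r(d_1+d_2)}$ points, because the open balls of radius $s/2$ around them are disjoint and lie in the ball of radius $1+s/2$. Take its image with $s=\epsilon/(2R)$. □

### A.2 Proof of Theorem 1

Let $\mathcal N$ be the net of Lemma 6 with $\epsilon=G/(nL_*)$. For $W\in\mathcal N$ and $k\in\{1,\dots,n\}$, apply Lemma 5 to $X_i=\nabla f(W;z_i)/(2kG)$. By Markov's inequality, the exponent exceeds $\Gamma$ with probability at most $e^{q/2-\Gamma}\le\delta/(n|\mathcal N|)$. Hence, with probability at least $1-\delta$, all these pairs $(W,k)$ satisfy

$$\operatorname{gap}(W)\le\frac{3\mathcal L_{*,S}(W)}{4kG}+\frac{2kG\Gamma}{n}.$$

Work on this event. Given $W\in\mathcal N$, let $k$ be the least positive integer with $kG\ge\sqrt{n\mathcal L_{*,S}(W)/\Gamma}$. Then $k\le n$, since $\mathcal L_{*,S}(W)\le G^2$ and $\Gamma\ge1$. Also $kG\le\sqrt{n\mathcal L_{*,S}(W)/\Gamma}+G$, so

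$$\operatorname{gap}(W)\le3\sqrt{\frac{\mathcal L_{*,S}(W)\Gamma}n}+\frac{2G\Gamma}n\qquad(W\in\mathcal N).$$

By Assumption 1 and the triangle inequality, $\operatorname{gap}$ is $2L_*$-Lipschitz and $\sqrt{\mathcal L_{*,S}}$ is $L_*$-Lipschitz. Passing from $\mathcal N$ to $\mathcal B_{R,r}$ therefore adds at most

$$\frac{2G}n+\frac{3G}n\sqrt{\frac\Gamma n}\le\frac{5G\Gamma}n$$

to the right-hand side. This proves (4.1).

The last assertion follows from $q+\log n\le r(d_1+d_2)\log(3n)$ and $\log(1+4n)\le2\log(3n)$. □

## B PROOF OF GENERALIZATION ANALYSIS OF MUON

We treat the generalization gap, the optimization error and the excess risk in turn.

### B.1 Proof of Corollary 2

For integers $1\le r\le q$ and $j\ge1$, apply Theorem 1 with radius $2^jb_*/L_*$, gradient bound $G=2^{j+1}b_*$ and failure probability $\delta/(2qj^2)$. These probabilities sum to less than $\delta$. Each application has $\Gamma\le3\Gamma_{n,\delta}+\log(2qj^2)$.

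Given $R$, take the least $j\ge1$ with $2^jb_*\ge L_*R$. Then $G\le4(L_*R+b_*)$ and $j\le3\log(e+L_*R/b_*)$, so $\Gamma\lesssim\Gamma^+$. For a fixed radius, take $G=L_*R+b_*$ and a union bound over $r$ alone. □

### B.2 Proof of Theorem 3

Condition on $S$. Write $\alpha=1-\beta$, $a=\sqrt q\,\Gamma_\delta$ and $c=\sqrt{L_*\Delta_S}$, so that

$$\alpha=\min\Big\{\frac c{a\sqrt T},1\Big\},\qquad\varepsilon_T=\Big(\frac{ac}{\sqrt T}\Big)^{1/2}+\frac{a^2}{c\sqrt T},\qquad\sqrt q\,G_F\log\frac{2e}\delta\lesssim a.$$

**Step 1: Momentum error.** Let $E_t=M_t-\nabla F_S(W_t)$, $Z_t=G_t-\nabla F_S(W_t)$ and $N_t=\alpha\sum_{i=1}^t\beta^{t-i}Z_i$. The momentum recursion gives

$$E_t=\beta^tZ_0+\sum_{i=1}^t\beta^{t-i+1}\big(\nabla F_S(W_{i-1})-\nabla F_S(W_i)\big)+N_t.$$

Thus $\|E_t\|_*\le2\sqrt q\,G_F\beta^t+\beta L_*\eta/\alpha+\sqrt q\|N_t\|_{\rm F}$.

For fixed $t$, apply Lemma 5 to the one-column matrices $X_i=\sqrt\alpha\,\beta^{t-i}\operatorname{vec}(G_i)/(2G_F)$, $1\le i\le t$. For such matrices the nuclear norm is Euclidean and the smaller dimension is one. Since $\sum_i\|X_i\|_2^2\le1/4$,

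$$\mathbb E\exp\Big(\frac{\|N_t\|_{\rm F}}{2G_F\sqrt\alpha}\Big)\le e^{1/2+3/8}\le e.$$

By Jensen's inequality, the same bound holds with $\frac1T\sum_{t<T}\|N_t\|_{\rm F}$ in place of $\|N_t\|_{\rm F}$. This average is therefore at most $2G_F\sqrt\alpha\log(2e/\delta)$ with probability at least $1-\delta/2$. On that event,

$$\frac1T\sum_{t<T}\|E_t\|_*\lesssim\frac a{T\alpha}+\frac{\beta L_*\eta}\alpha+a\sqrt\alpha\lesssim\varepsilon_T.\tag{B.1}$$

To check the last step when $\alpha=1$, note that then $\beta=0$ and $a\le\varepsilon_T$. When $\alpha<1$, substitution gives

$$\frac{\Delta_S}{T\eta}=\frac{L_*\eta}\alpha=a\sqrt\alpha=\Big(\frac{ac}{\sqrt T}\Big)^{1/2},\qquad\frac a{T\alpha}=\frac{a^2}{c\sqrt T}.\tag{B.2}$$

**Step 2: Descent.** We have $\langle O_t,\nabla F_S(W_t)\rangle\ge\|M_t\|_*-\|E_t\|_*\ge\|\nabla F_S(W_t)\|_*-2\|E_t\|_*$. Integrating the gradient along the step and using Assumption 1 yields

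$$F_S(W_{t+1})\le F_S(W_t)-\eta\|\nabla F_S(W_t)\|_*+2\eta\|E_t\|_*+\tfrac12L_*\eta^2.\tag{B.3}$$

If $\alpha<1$, sum (B.3), divide by $T\eta$, and use (B.1) and (B.2). If $\alpha=1$, we have directly $\|\nabla F_S(W_t)\|_*\le\sqrt q\,G_F\lesssim a\le\varepsilon_T$. □

### B.3 Proof of Theorem 4

Intersect the event (B.1) with that of Corollary 2 at level $\delta/2$. Every iterate lies in $\mathcal B_{R,r}$, so

$$\frac1T\sum_{t<T}\|\nabla F(W_t)\|_*\lesssim\varepsilon_T+\frac{(L_*R+b_*)\Gamma^+}n+\frac1T\sum_{t<T}\sqrt{\frac{\mathcal L_{*,S}(W_t)\Gamma^+}n}.$$

The middle term has the required form, because $L_*T\eta=c\sqrt{\alpha T}\le(c^6T/a^2)^{1/4}$. We bound the last term in two ways.

First, the triangle inequality gives $\sqrt{\mathcal L_{*,S}(W_t)}\le\sigma_*+\|\nabla F_S(W_t)\|_*$. Together with Theorem 3, this proves (4.3) with $\sigma_*$.

Second, we use the self-bounding property of smooth nonnegative losses (Srebro et al., 2010). A step of length $\|\nabla f\|_*/L_*$ against the polar factor of $\nabla f$ decreases $f$ by at least $\|\nabla f\|_*^2/(2L_*)$. Since $f\ge0$, it follows that $\mathcal L_{*,S}\le2L_*F_S$. By (B.1), (B.3) and $L_*\eta^2T=\alpha\Delta_S\le F_S(W_0)$, we have $F_S(W_t)\lesssim F_S(W_0)+T\eta\,\varepsilon_T$. Using $\sqrt{xy}\le x+y$, we conclude that

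$$\sqrt{\frac{\mathcal L_{*,S}(W_t)\Gamma^+}n}\lesssim\sqrt{\frac{L_*F_S(W_0)\Gamma^+}n}+\varepsilon_T+\frac{L_*T\eta\,\Gamma^+}n.$$

This proves (4.3) with $\sqrt{L_*F_S(W_0)}$. □

## C COUNTEREXAMPLES

These examples justify Remarks 1 and 3. No proof above depends on them.

**Example 1 (Some dependence on $L_*R$ is necessary).** Let $d_1=d_2=r=R=1$, and let $z$ be uniform on $\{1,\dots,2n\}$. Assign distinct points $w_A\in[-1,1]$ to the subsets $A$ of this set. Choose continuous, piecewise linear, compactly supported functions $g_z:\mathbb R\to[0,1]$ with $g_z(w_A)=\mathbf 1\{z\in A\}$.

The loss $f(w;z)=\int_{-\infty}^wg_z$ satisfies Assumption 1 and has $G_*=1$. If $A$ is the set of unsampled values, then $\mathcal L_{*,S}(w_A)=0$ and $\operatorname{gap}(w_A)\ge1/2$. A bound with $G_*$ and $\Gamma_{n,1/2}$ would instead give $O(\log n/n)$.

The remaining two examples share a model. Let $d_1=d_2=q$, $B=1$ and $w=\operatorname{tr}(W)/q$. Let $z$ be a uniform sign, with sample mean $\bar z$. Take $f(W;z)=h(w-z)$, where $h(0)=0$ and $h'(u)=\max\{-2,\min\{u,2\}\}$.

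Since $\nabla f=h'(w-z)I/q$, we may take $L_*=b_*=1$, $\sigma=q^{-1/2}$ and $G_F=2q^{-1/2}$. In the notation of Section B.2, $a=\frac53\log(2/\delta)$. For $|w|\le1$ and $|w_0|\le1$,

$$\nabla F(W)=wI/q,\qquad\nabla F_S(W)=(w-\bar z)I/q,\qquad c^2=\Delta_S=(w_0-\bar z)^2/2.$$

**Example 2 (The last factor in (4.3) cannot be $\sigma$).** Fix $q$, set $W_0=0$ and $\delta=\exp(-\log^2n)$, and let $n\to\infty$. Choose a possible value $\tau\sim n^{-1/2}\log n$ of $\bar z$. By Stirling's formula,

$$\mathbb P(\bar z=\tau)=\exp\big(-(\tfrac12+o(1))\log^2n\big)>2\delta.$$

On this event $c=\tau/\sqrt2$. For that value of $c$, choose $T$ with $ac/\sqrt T\sim\tau^4$. Then (B.2) gives $T\eta\to1/2$, and $\varepsilon_T=O(a\tau^2)=o(\tau)$.

All iterates thus have $|w_t|\le1$ and $\operatorname{gap}(W_t)=\tau$. By Theorem 3, the left side of (4.3) is at least $(1-o(1))\tau$ with probability greater than $\delta$. But $\Gamma^+\sim\Gamma_{n,\delta}\sim n\tau^2$, so the right side with $\sigma$ in place of the minimum is $(q^{-1/2}+o(1))\tau$. Taking $q$ large rules out a universal constant.

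**Example 3 (The second term of $\varepsilon_T$ cannot have $\sqrt q$).** Fix $K>0$ and $\delta=1/2$. Let $T\to\infty$ with $q=T^2$, $n=T^{10}$ and $W_0=w_0I$, where $w_0=aK\sqrt{2/T}$. With probability tending to one, $|\bar z|\le1/T$. On this event,

$$c\sim aK/\sqrt T,\qquad\alpha\sim K/T,\qquad T\eta\sim c\sqrt K\to0.$$

Let $\zeta_t$ be the example drawn at step $t$. Then $M_t=m_tI/q$, where, uniformly in $t<T$,

$$m_t=-\beta^t\Big(\zeta_0+\alpha\sum_{i=1}^t\beta^{-i}(\zeta_i-\bar z)\Big)+o(1).$$

We have $\beta^T\to e^{-K}$ and $\alpha^2T\to0$. Kolmogorov's maximal inequality, applied conditionally on $S$, therefore shows that all $m_t$ have the same sign with probability tending to one.

In that case $w_t=w_0\pm t\eta$, and the left side of (4.3) is at least $(\sqrt K/2-\sqrt2-o(1))c$. With $\sqrt q$ in the second term of $\varepsilon_T$, the right side would be $(K^{-1/2}+o(1))c$. Taking $K$ large again rules out a universal constant.
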